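# HOW COMPLICATED CAN NAIVE REINFORCEMENT LEARNING BE?

Claude

*Autonomous unpublished manuscript*

In the reinforcement learning model of Börgers and Sarin (2000), payoffs are judged against an aspiration level that follows experience. This article asks which long-run behavior the model can produce when one person faces one fixed menu of lotteries. We study the continuous time limit, with probability reallocated proportionally after a disappointment. For strategies with distinct means, two strategies always give convergence, three allow at most one limit, and four allow several. With five strategies, almost every trajectory may fail to converge. With sufficiently many, any continuously differentiable map of a cube into its interior can be approximated by a return map of the process, and behavior can be chaotic. Yet if payoffs lie between zero and one, the long-run average payoff is always within 1/4 of the optimum, and no smaller constant works for all menus.

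## 1. INTRODUCTION

A person who chooses again and again from the same lotteries, repeating what pleased her and avoiding what disappointed her, might be expected to settle down. She may settle on the wrong frequencies, but nothing in her environment keeps her moving. She has no opponent, and her choices do not affect the lotteries.

Börgers and Sarin (2000) give such a decision maker one further variable, an aspiration level, which separates pleasing from disappointing payoffs and drifts toward the payoffs she receives. For two strategies they show that this drift usually prevents optimization, and their simulations indicate convergence to a single rest point. For more strategies they propose that probability withdrawn from a disappointing strategy be shared among the others in proportion to their current probabilities. They anticipate a broadly similar picture.

A moving aspiration level creates a feedback loop, because choices determine aspirations and aspirations determine how choices are reinforced. The loop is narrow, since it passes through a single number. We ask how much it can do. Which patterns of behavior does the model exclude? We answer for its continuous time limit with the proportional rule.

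For small menus the model excludes a good deal. With a fixed aspiration level, behavior converges whatever the menu. With a moving aspiration level and two strategies of different means, it converges to a limit that is independent of the starting point. With three strategies of distinct means there is still at most one possible limit, and the best strategy is used there. Both of these properties fail with four strategies. With five, there are decision problems in which behavior converges from almost no starting point.

Our main result concerns large menus. Take any continuously differentiable map of a cube, of any dimension, into its interior, and any positive speed of aspiration adjustment. There is then a finite menu of finite lotteries for which, from an open set of initial states, the learner's behavior oscillates, and each oscillation determines the next according to that map, up to an arbitrarily small error. In particular, a lone learner can be chaotic forever. The construction uses many strategies, and the oscillations it produces are small.

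The model nevertheless makes a sharp prediction about performance. If payoffs lie between zero and one and the best strategy has mean $m^*$, a learner with a moving aspiration level earns at least $1-\sqrt{1-m^*}$ on average in the long run. This holds for every menu, whether or not behavior converges.

Section 2 states the learning rule. Section 3 derives the differential equations and treats two benchmark cases. Section 4 contains the main results. Section 5 relates them to earlier work, and Section 6 describes what remains open. Proofs are collected in the Appendix.

## 2. THE MODEL

Only the payoff distribution of each strategy matters for learning, so we leave states of the world implicit.

DEFINITION 1. A *decision problem* consists of strategies $s_1,\dots,s_n$, where $n\ge2$, and random payoffs $\pi_1,\dots,\pi_n$, each taking finitely many values in $(0,1)$. We write $m_i=E(\pi_i)$, $m=(m_1,\dots,m_n)$, and $m^*=\max_i m_i$.

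Payoffs are drawn independently over time. The decision maker's state is a vector $p$ of choice probabilities and an aspiration level $a\in[0,1]$. Initially all probabilities are positive. Let $e_i$ be the $i$th unit vector. If she plays $s_i$ and receives $x$, her new state is

$$
p^{\rm new}=\begin{cases}p+(x-a)(e_i-p)&\text{if }x\ge a,\\[3pt] p-(a-x)\dfrac{p_i}{1-p_i}(e_i-p)&\text{if }x<a,\end{cases}
\qquad a^{\rm new}=a+\beta(x-a). \tag{1}
$$

After a disappointment, $s_i$ thus loses the fraction $a-x$ of its probability, and the other strategies gain in proportion to theirs. The parameter $\beta\in[0,1)$ is the speed of aspiration adjustment. For $n=2$, this is exactly the rule of Börgers and Sarin.

## 3. THE CONTINUOUS TIME LIMIT

3.1. *The Differential Equations.* Define the expected gain and the expected shortfall of $s_i$ by $G_i(a)=E(\pi_i-a)^+$ and $L_i(a)=E(a-\pi_i)^+$. Following Börgers and Sarin, we set the time derivative of the state equal to its expected change under (1). This gives

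$$
\dot p=\sum_i p_i\Big[G_i(a)-\frac{p_i}{1-p_i}L_i(a)\Big](e_i-p). \tag{2}
$$

Define the *score* of $s_i$ by

$$
U_i=m_i+\kappa(p_i)L_i(a),\qquad \kappa(x)=\frac{1-2x}{1-x}.
$$

Since $G_i-L_i=m_i-a$, the bracket in (2) equals $U_i-a$. The system is therefore

$$
\dot p_i=p_i\Big(U_i-\sum_jp_jU_j\Big),\qquad \dot a=\beta(m\cdot p-a). \tag{3}
$$

The right-hand side is locally Lipschitz except at the vertices of the simplex. By (2), $\dot p_i\ge-2p_i$, so a solution with positive initial probabilities never reaches the boundary. It is unique and exists for all $t\ge0$. We call such a solution a *trajectory*. All our results concern (3).

3.2. *Interpreting the Scores.* The first equation in (3) is the replicator equation, with scores in place of payoffs. The function $\kappa$ is strictly decreasing, with $\kappa(0)=1$ and $\kappa(1/2)=0$. Hence a strategy that sometimes disappoints loses score as it is used more. This is the probability-matching force. Moreover, the response of a score to the aspiration level depends on the entire payoff distribution, because the slope of $L_i$ is the distribution function of $\pi_i$.

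We extend scores to the vertices by setting $\kappa(1)L=-\infty$ if $L>0$, and $\kappa(1)L=0$ if $L=0$.

DEFINITION 2. A probability vector $p$ is *balanced at* $a$ if there is a real number $\nu$ such that $U_i\le\nu$ for all $i$, with equality whenever $p_i>0$. If also $a=m\cdot p$, then $(p,a)$ is a *steady state*.

LEMMA 1. *If $\beta>0$ and $p$ converges along a trajectory, then $(p,a)$ converges to a steady state.*

3.3. *Two Benchmark Cases.* Complicated behavior requires both a moving aspiration level and more than two strategies.

PROPOSITION 1. (*i*) *If $\beta=0$, every trajectory converges.*

(*ii*) *If $\beta>0$, $n=2$, and $m_1>m_2$, all trajectories converge to the same steady state $(p^*,a^*)$. Keeping the aspiration level fixed at $a_0$ instead gives a weakly higher limiting payoff if $a_0\le a^*$, and a weakly lower one if $a_0\ge a^*$.*

Part (ii) establishes the global convergence suggested by the simulations of Börgers and Sarin, and the conjecture that closes their Section 4. The reason is that feedback is negative when there are two strategies. Better choices raise aspirations, and higher aspirations push the probabilities toward one half.

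## 4. LONG-RUN BEHAVIOR

4.1. *Three, Four, and Five Strategies.* With more strategies the feedback can be positive. A higher aspiration level may shift probability from one rarely used strategy to a better one, which raises aspirations further. The next result shows when this effect begins to matter.

PROPOSITION 2. *Let $\beta>0$.*

(*i*) *If $n=3$ and the means are distinct, there is at most one steady state. It gives positive probability to the best strategy.*

(*ii*) *Among decision problems with $n=4$ and distinct means, one has two asymptotically stable steady states. Another has an asymptotically stable steady state in which the best strategy is never played.*

(*iii*) *There is a decision problem with $n=5$ in which, for Lebesgue almost every initial state, the choice probabilities do not converge.*

The proof of (i) shows that displacing a single strategy cannot raise the expected payoff by as much as the increase in aspirations that caused the displacement. A self-sustaining increase needs two strategies to be displaced, one to replace them, and a fourth to hold the remaining probability. In (iii), the fifth strategy is a very bad one that gains ground when aspirations are high. It eliminates the multiplicity of steady states, but it reacts too slowly to stabilize the one that remains.

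4.2. *Many Strategies.* To describe behavior that does not converge, we record the state once per oscillation.

DEFINITION 3. A *section* is an $(n-1)$-dimensional parallelepiped $\Sigma$ in the interior of the $n$-dimensional state space, transversal to (3), such that every trajectory starting in $\Sigma$ comes back to $\Sigma$. The *return map* $P:\Sigma\to\Sigma$ assigns to each point the point of first return.

The trajectories through a section fill a set with nonempty interior, and $P$ describes them for all future time. We use the maximum norm on cubes.

PROPOSITION 3. *Let $\beta>0$, $d\ge1$, and $\varepsilon>0$, and let $f:[-1,1]^d\to(-1,1)^d$ be continuously differentiable. There are a decision problem and a section, with affine coordinates $(Z,W)\in[-1,1]^d\times[-1,1]^{n-1-d}$, whose return map is*

$$
P(Z,W)=(f(Z),0)+R(Z,W),
$$

*where both the supremum norm and the Lipschitz constant of $R$ are at most $\varepsilon$.*

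The difficulty is that $f$ has $d$ arguments, while each lottery contributes only a function of the single variable $a$. The proof gets around this by transmitting the arguments one after another.

We first arrange that the aspiration level oscillates, with many peaks and troughs of different heights in each round. The small deviation of each turning point from its usual height stores one number. The aspiration level moves slowly near a turning point and quickly elsewhere. Fine detail of the payoff distributions near that height therefore has an appreciable effect only once per round. We use this detail to read the stored number and to alter the heights of later turning points. A round of the oscillation then executes a short program, and the program computes $f$.

COROLLARY 1. *For every $\beta>0$ there are a decision problem, a section $\Sigma$, and a compact set $\Sigma_0\subset\Sigma$ with nonempty relative interior and $P(\Sigma_0)\subset\Sigma_0$, with the following properties. The angle-doubling map of the circle is a continuous factor of $P$ on $\Sigma_0$, so the topological entropy of $P$ is at least $\log2$. Moreover, $P$ depends sensitively on initial conditions at every relative interior point of $\Sigma_0$.*

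4.3. *Payoffs.* Large menus allow almost any pattern of movement, but they do not allow arbitrarily bad performance.

PROPOSITION 4. *If $\beta>0$, then in every decision problem and along every trajectory*

$$
\liminf_{T\to\infty}\frac1T\int_0^T m\cdot p(t)\,dt\ \ge\ 1-\sqrt{1-m^*}\ \ge\ m^*-\frac14 .
$$

*For each $m^*\in(0,1)$ and $\beta>0$, the first bound is the largest that holds for all decision problems with best mean $m^*$. The two bounds coincide when $m^*=3/4$.*

The bound is approached when the best strategy is safe and competes with many very risky ones. A success with a risky strategy draws probability away from the safe one, while a failure mostly benefits other risky strategies.

The guarantee is due to aspiration adjustment. If $a$ is fixed at 1, balance requires $(1-m_i)p_i/(1-p_i)$ to be the same for all $i$. Adding many nearly worthless strategies then drives the limiting payoff close to zero. So the adjustment that makes chaos possible also limits the damage done by a large menu.

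## 5. RELATED LITERATURE

The model and the proportional rule are due to Börgers and Sarin (2000), who build on Bush and Mosteller (1955) and Cross (1973). Our balanced vectors are the saturated rest points of evolutionary game theory, and the relative entropy argument in Proposition 1 is standard there (Hofbauer and Sigmund, 1998). Risk attitudes induced by learning rules are studied by Oyarzun and Sarin (2013).

Cycles in single-person learning are known when the learner has a misspecified model (Nyarko, 1991; Esponda et al., 2021) or pools distinct alternatives into categories (Jehiel and Satpathy, 2024; Satpathy, 2026). Our learner has no model and treats every strategy separately. Her menu and her lotteries never change, and the behavior we obtain goes beyond cycles.

In games, learning can be chaotic (Sato et al., 2002), and the replicator dynamics can approximate general dynamical systems (Andrade et al., 2021). Those constructions have a whole payoff matrix at their disposal, much as Smale (1976) has general interactions among competing species. Closer to our setting, Kozlov and Vakulenko (2013) obtain prescribed hyperbolic dynamics when species interact through shared resources, whose number grows with the dimension of the target. Nitecki (1978) obtains a periodic attractor from one limiting factor. In Proposition 3, one aspiration level suffices in every dimension.

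Two ideas in that proof have precedents. Fiedler and Poláčik (1990) use pole assignment to produce complicated dynamics from a single nonlocal term. Emulating a network by sending its variables successively through one channel is familiar from delay-based computing (see Stelzer and Yanchuk, 2020). Here no delay line or external clock is given, so the learning process has to generate both.

## 6. EXTENSIONS

We have not determined whether behavior always converges with three or four strategies. Proposition 2 locates the threshold for multiple steady states exactly, but gives only an upper bound on the threshold for nonconvergence. Nor do we know how few strategies suffice for chaos, or whether Proposition 3 can be achieved with oscillations of a size independent of $f$ and $\varepsilon$.

It would also be useful to have counterparts of these results for the stochastic process (1). As Börgers and Sarin point out, its behavior as time tends to infinity need not agree with that of the differential equations. The version with step sizes decreasing to zero seems the natural place to begin.

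## APPENDIX

We use two elementary facts. First, a convex function on $\mathbb R$ with finitely many linear pieces, equal to 0 for small $a$ and to $a-m_i$ for large $a$, is the shortfall function of a finite lottery with mean $m_i$. The payoffs are its kinks, and their probabilities are the jumps in its slope. Second, examples may be constructed with arbitrary real payoffs. The transformation $x\mapsto\frac12+cx$, with $c>0$ small, moves the payoffs into $(0,1)$. Up to a change of time unit, it turns system (3) with speed $\beta/c$ into system (3) with speed $\beta$.

PROOF OF LEMMA 1. By (3), $a$ converges to the limit of $m\cdot p$. Let $p_i$ have a positive limit. For every $j$, the function $\log(p_j/p_i)$ is bounded above and has derivative $U_j-U_i$. If the limit of $p$ is not a vertex, all scores converge, and it follows that $U_j\le U_i$ in the limit. If the limit is $e_i$, then (2) gives $\dot p_i\to-L_i(m_i)$, so $L_i(m_i)=0$. Since $U_i\le m_i$ for large $t$, we obtain $\lim U_j\le m_i$ for $j\ne i$, as required. □

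PROOF OF PROPOSITION 1. (i) Let $p^*$ maximize $\sum_i[(m_i+2L_i)p_i+L_i\log(1-p_i)]$ over the simplex, where the logarithm is omitted if $L_i=0$. The partial derivatives are the scores, so $p^*$ is balanced. Denote its scores by $U_i^*$, and put $K=\sum_ip_i^*\log(p_i^*/p_i)\ge0$. Then

$$
\dot K=\sum_i(p_i-p_i^*)(U_i-U_i^*)+\sum_ip_i(U_i^*-\nu),
$$

and every summand is nonpositive. Hence there are times $t_k\to\infty$ along which all summands tend to zero and $p$ tends to some $\hat p$. We have $\hat p_i=p_i^*$ if $L_i>0$, and $\hat p_i=0$ if $U_i^*<\nu$. So $\hat p$ has the same scores as $p^*$ and is balanced. The function $K$ formed with $\hat p$ is nonincreasing and tends to zero along $t_k$. Therefore $p\to\hat p$.

(ii) Write $p$ for $p_1$, let $h=m_1-m_2$, and put

$$
\varphi(p,a)=U_1-U_2=h-(2p-1)\Big[\frac{L_1(a)}{1-p}+\frac{L_2(a)}p\Big].
$$

As a function of $p$, this is either strictly decreasing or identically $h$. It is positive for $p\le\frac12$ and nonincreasing in $a$ for $p\ge\frac12$.

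Suppose that $\varphi(p,m_2+hp)>0$ for all $p<1$. Letting $p\to1$ gives $L_1(m_1)=0$ and $L_2(m_1)\le h$. Thus $\pi_1=m_1\ge\pi_2$ with certainty. In this case Proposition 2(i) of Börgers and Sarin (2000) states that all trajectories converge to $(p^*,a^*)=(1,m_1)$.

Otherwise $\varphi(p^*,a^*)=0$ for some $p^*\in(\frac12,1)$ and $a^*=m_2+hp^*$. Since $a^*>m_2$, the function $L_2$ is strictly increasing near $a^*$. So $\varphi(p^*,a)$ has the strict sign of $a^*-a$. With $K$ as above, the function $V=K-(\beta h)^{-1}\int_{a^*}^a\varphi(p^*,x)\,dx$ satisfies $V\ge K$ and

$$
\dot V=(p-p^*)[\varphi(p,a)-\varphi(p^*,a)]+h^{-1}(a-a^*)\varphi(p^*,a)\le0,
$$

with equality only if $a=a^*$. The trajectory therefore stays away from $p=0$ and $p=1$. The only invariant subset of $\{a=a^*\}$ is the point $(p^*,a^*)$, and LaSalle's invariance principle gives convergence.

If the aspiration level is fixed at $a_0$, then $p$ converges to $\sup\{p<1:\varphi(p,a_0)>0\}$. This is nonincreasing in $a_0$, and in both cases it equals $p^*$ at $a_0=a^*$. □

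PROOF OF PROPOSITION 2. (i) We begin with observations that hold for any $n$. Let $(p,a)$ and $(p',a')$ be different steady states with $a\le a'$, and use primes for all quantities at the second. Then $p\ne p'$ and $0\le L_i'-L_i\le a'-a$. Call $j$ a *gainer* if $p_j'>p_j$, and $i$ a *loser* if $p_i'<p_i$. For any loser $i$ and gainer $j$, balance gives

$$
\kappa(p_i')L_i'-\kappa(p_i)L_i\ \le\ \nu'-\nu\ \le\ \kappa(p_j')L_j'-\kappa(p_j)L_j. \tag{A.1}
$$

If all shortfalls are the same at both states, (A.1) forces $L_i=L_j=0$ and $m_i=\nu=\nu'=m_j$. With distinct means we therefore have $a<a'$. Next,

$$
a'-a=\sum_i(m_i-\nu)(p_i'-p_i). \tag{A.2}
$$

No gainer $j$ contributes a positive term to this sum. Indeed, $m_j>\nu$ requires $p_j>\frac12$ and $L_j>0$. The right-hand side of (A.1) is then negative, while every loser has $p_i<\frac12$, which makes the left-hand side nonnegative.

A loser contributes $\kappa(p_i)L_i(p_i-p_i')$, which is nonpositive unless $p_i<\frac12$. In that case (A.1) gives

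$$
\frac{L_i(p_i-p_i')}{(1-p_i)(1-p_i')}\le\nu'-\nu-\kappa(p_i')(L_i'-L_i), \tag{A.3}
$$

so the contribution is at most $(1-2p_i)(\nu'-\nu)$. Hence

$$
0<a'-a\le(\nu'-\nu)\sum_{\text{losers}}(1-2p_i)^+ .
$$

In particular $\nu'>\nu$. By (A.1), a gainer $j$ then has $0<p_j'<\frac12$, and $\nu'-\nu\le\kappa(p_j')(a'-a)<a'-a$. The sum over losers must therefore exceed 1. If $n=3$, this requires two losers with total probability below $\frac12$ under $p$. The gainer then has $p_j>\frac12$, which contradicts $p_j<p_j'<\frac12$.

Finally, if the best strategy were unused in a steady state, some other strategy would have $p_j\ge\frac12$. Then $\nu\le m_j<m^*$, whereas the score of the unused best strategy is at least $m^*$.

(ii) Consider the following means and shortfalls.

| Strategy | $m_i$ | $L_i(-147.5)$ | $L_i(-10.5)$ |
|---|---|---|---|
| $s_1$ | $0$ | $1$ | $9/8$ |
| $s_2$ | $-105$ | $1$ | $108$ |
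| $s_3,s_4$ | $-14750$ | $14726$ | $14740$ |

Let $L_i$ be the maximum of $0$, $a-m_i$, and the affine function through the two tabulated values. That function has slope in $(0,1)$ and is strictly the largest of the three at both points. At $a=-147.5$ and $p=(0.99,0,0.005,0.005)$, the scores are $(-98,-104,-98,-98)$. At $a=-10.5$ and $p=(0.9,0.1,0,0)$, they are $(-9,-9,-10,-10)$. Both points are steady states.

At each, the Jacobian is block triangular. An unused strategy contributes the eigenvalue $U_i-\nu<0$. At the first point, $\log(p_3/p_4)$ contributes a negative eigenvalue because $\kappa'<0$. The remaining block belongs to $(\log[p_1/(1-p_1)],a)$. Since $\kappa(p_1)<0<\kappa(p_j)$ for $j\neq1$, its sign pattern is $\left(\begin{smallmatrix}-&-\\+&-\end{smallmatrix}\right)$. It has negative trace and positive determinant, so both points are stable at every positive speed.

For the second example, let $s_1$ pay $0.55$ for sure, and let three other strategies each pay $0.1$ or $0.9$ with equal probability. At $p=(0,\frac13,\frac13,\frac13)$ and $a=0.5$, the scores are $(0.55,0.6,0.6,0.6)$. The eigenvalues are $-0.05$, $-\beta$, and two negative eigenvalues for the ratios among the identical strategies.

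All these rest points are hyperbolic, and the faces containing them are invariant. They therefore survive a small change of payoffs that makes the means distinct.

(iii) We construct a problem whose only steady state is linearly unstable.

STEP 1. For small $x>0$, let

$$
p^*=(\tfrac9{10}-2x-x^3,\ \tfrac1{10},\ x,\ x,\ x^3),\qquad \ell=(1,\ 1,\ x^{-2},\ x^{-2},\ x^{-2}).
$$

Put $u_i=\kappa(p_i^*)\ell_i$, $\nu=\sum_ip_i^*u_i$, and $m_i=\nu-u_i$. If $L_i(0)=\ell_i$, then $(p^*,0)$ is a steady state. For small $x$ we have $\nu>0$, and hence $\ell_i+m_i>0$.

Suppose that $L_i$ has slope $F_i$ at zero. For $s\ge0$, define

$$
g_i=\kappa(p_i^*)F_i,\quad w_i=\Big[\frac{\ell_i}{(1-p_i^*)^2}+\frac s{p_i^*}\Big]^{-1},\quad \bar g=\frac{\sum_iw_ig_i}{\sum_iw_i},\quad Q(s)=\sum_iw_iu_i(\bar g-g_i).
$$

In the linearized equation for $p$, the deviation $e^{st}$ of $a$ is matched by the deviations $w_i(g_i-\bar g)e^{st}$ of the $p_i$. These change $m\cdot p$ by $Q(s)e^{st}$. Thus $Q(0)$ is the derivative with respect to $a$ of the expected payoff of the balanced vector. Moreover, $s$ is an eigenvalue at speed $b$ if $Q(s)=1+s/b$.

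Take $F=(0,\frac23,0,0,1)$ and let $x\to0$ with $s$ fixed. Then $w_3,w_4,w_5\to0$ and $w_3u_3,w_4u_4\to1$. The product $w_5u_5$ tends to 1 if $s=0$ and to 0 if $s>0$. At $s=0$ we have $(w_1,w_2)\to(\frac1{100},\frac{81}{100})$, $(u_1,u_2)\to(-8,\frac89)$, and $\bar g\to\frac{24}{41}$. The first two terms of $Q(0)$ together tend to $-\frac4{45}\cdot\frac{24}{41}$. Hence

$$
\lim_{x\to0}Q(0)=\Big(3-\frac4{45}\Big)\frac{24}{41}-1=\frac{433}{615},\qquad
\lim_{s\downarrow0}\lim_{x\to0}Q(s)=\Big(2-\frac4{45}\Big)\frac{24}{41}=\frac{688}{615}.
$$

If instead all slopes are 0, then $Q(0)=0$. If all slopes are 1, then $\bar g\to\frac{32}{41}$ and $Q(0)\to-\frac{59}{41}$. Fix $s_0>0$ and $x$ so that $Q(s_0)>1$ for $F$, and $Q(0)<1$ for all three slope vectors.

STEP 2. For small $\eta>0$, put $F^\eta=(\eta,\frac23,\eta,\eta,1-\eta)$. Take the continuous function with value $\ell_i$ at zero and slopes $\eta$, $F_i^\eta$, and $1-\eta$ on $(-\infty,-\eta)$, $(-\eta,\eta)$, and $(\eta,\infty)$. Let $L_i^\eta$ be its maximum with $0$ and $a-m_i$. This is a shortfall function. As $\eta\to0$, it converges uniformly on bounded sets to $L_i^0(a)=\ell_i+a^+$.

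We claim that $(p^*,0)$ is the only steady state for the functions $L_i^0$. Let $(p',a')$ be another. If $a'\le0$, the shortfalls at both states are equal and positive, which contradicts (A.1). If $a'>0$, then (A.1) gives $\nu'-\nu\le a'$. By (A.3), a loser with $p_i^*<\frac12$ contributes at most $(1-2p_i^*)p_i'a'$ to (A.2), and no other term is positive. The sum is less than $a'$, again a contradiction.

Steady states for $L^\eta$ have $a$ between the smallest and the largest mean, and they have $\nu\ge\min_im_i$. They therefore stay away from the vertices as $\eta\to0$. By compactness and the claim, they converge to $(p^*,0)$. Near $(p^*,\ell)$, the implicit function theorem makes the balanced vector a smooth function of the five shortfalls. By Step 1, its expected payoff has slope less than 1 in $a$ on each of the three pieces, in a neighborhood of zero that does not depend on small $\eta$. So $(p^*,0)$ is the only steady state for small $\eta$. Fix such an $\eta$, small enough that $Q(s_0)>1$ for $F^\eta$.

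STEP 3. Move the payoffs into $(0,1)$, with $c$ so small that $b=\beta/c$ satisfies $Q(s_0)>1+s_0/b$. Since $Q(s)\to0$ as $s\to\infty$, there is a positive eigenvalue. The vector field is smooth near the steady state. By the center-stable manifold theorem, trajectories that remain near it lie in a submanifold of positive codimension. The time-$t$ maps of (3) are locally bi-Lipschitz, so the initial states converging to the steady state form a null set. Lemma 1 completes the proof. □

PROOF OF PROPOSITION 3. There are four steps. The first writes $f$ as a program, and the second builds a differential equation that runs it. The last two realize that equation by a decision problem. Each of the finitely many approximations can be made as accurate as desired, given the earlier choices.

STEP 1. Call the coordinates of $w\in\mathbb R^N$ *registers*. Fix a register $l$ and a number $c\ne0$. A *kick* is the map $w(-\infty)\mapsto w(+\infty)$ defined by

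$$
\frac{dw}{d\tau}=X(w_l+c\tau^2),\qquad X\in C_c^\infty(\mathbb R,\mathbb R^N). \tag{A.4}
$$

We show that two operations are available on $\{|w_l|\le2\}$. By rescaling $\tau$ and, if necessary, replacing $w$ by $-w$, we may assume $c=-1$.

*Reading.* Every map $w\mapsto w+\Psi(w_l)$, where $\Psi$ is smooth and has $l$th component zero, is a kick on this set. To see this, cut $\Psi$ off outside $[-2,2]$ and put $X(x)=\pi^{-1}\int_{\mathbb R}\Psi'(x-y^2)\,dy$. Polar coordinates give $\int_{\mathbb R}X(x-\tau^2)\,d\tau=\Psi(x)$. The function $X$ vanishes far to the left, and it may be cut off to the right of 2. Since $w_l$ is constant in (A.4), the assertion follows.

*Erasing.* The map that sets $w_l$ to the constant $-4$ and leaves the other registers unchanged is a $C^1$ limit of kicks. Let $\rho$ be smooth and convex, zero on $(-\infty,0]$, and positive elsewhere. Take $X(x)=-k\rho(x+4)e_l$, cut off to the right of 4. The kick acts on $w_l\in[-4,4]$ by an increasing function that fixes $-4$. Its derivative is $\exp[-k\int\rho'(w_l(\tau)-\tau^2+4)\,d\tau]$. Since solutions are ordered, the function is concave. If the final value exceeds $-4+2\eta$, then $w_l$ falls at a rate of at least $k\rho(\eta)$ throughout $|\tau|\le\sqrt\eta$, which is impossible for large $k$. So the function tends uniformly to $-4$ as $k\to\infty$. By concavity, its derivative tends uniformly to zero on $[-2,2]$.

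By $C^1$ approximation we may assume that $f$ is a polynomial. Powers of linear forms span the polynomials, so

$$
f(Z)=\sum_{l=1}^Jf_l(\xi_l\cdot Z)
$$

with polynomial maps $f_l:\mathbb R\to\mathbb R^d$. Rescale so that $\|\xi_l\|_1\le\varepsilon'$ for a small $\varepsilon'<1$. Add a zero term if necessary to make $N=J+2d$ odd. Write $w=(H,Z,Y)\in\mathbb R^J\times\mathbb R^d\times\mathbb R^d$, and visit the $N$ registers in order, twice.

- In the first pass, erase each $H_l$. Then read each $Z_j$, adding $\xi_{lj}Z_j$ to every $H_l$. Then erase each $Y_j$.
- In the second pass, read each $H_l$, adding $\varepsilon'f_l(H_l)$ to $Y$. Then erase each $Z_j$. Then read each $Y_j$, adding $Y_j/\varepsilon'$ to $Z_j$.

The constant left by an erasure is subtracted as part of the next addition to that register. If $w$ starts in $[-1,1]^N$, each register lies in $[-1,1]$ when it is visited. The result is

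$$
(H,Z,Y)\mapsto\big((\xi_l\cdot Z)_l,\ f(Z),\ \varepsilon'f(Z)\big).
$$

Thus, whatever nonzero constants $c$ are prescribed for the $2N$ visits, some composition of $2N$ kicks is $C^1$ close on $[-1,1]^N$ to $(H,Z,Y)\mapsto(0,f(Z),0)$.

STEP 2. Let $\mathcal T$ be the $(N+1)$-dimensional space of real trigonometric polynomials with frequencies $1,3,\dots,N$. Let $\mathcal T_0=\{w\in\mathcal T:w(0)=0\}$. Any $u_0\in\mathcal T$ near $\sin N\theta$ has $u_0'(0)>0$ and nondegenerate critical points $0<\theta_1<\dots<\theta_{2N}<2\pi$, with $\theta_{N+l}=\theta_l+\pi$. Every $w\in\mathcal T$ satisfies $w(\theta_{N+l})=-w(\theta_l)$.

A nonzero element of $\mathcal T$ has at most $2N$ zeros per period. Hence $w\mapsto(w(\theta_1),\dots,w(\theta_N))$ is an isomorphism from $\mathcal T_0$ to $\mathbb R^N$. It is also the derivative, along $\mathcal T_0$, of the first $N$ critical values with respect to $u_0$. We can therefore fix $u_0$ so that the $2N$ values $v_l=u_0(\theta_l)$ are all different. Use the isomorphism to identify $\mathcal T_0$ with the space of registers. Choose $X_1,\dots,X_{2N}\in C_c^\infty(\mathbb R,\mathcal T_0)$ so that

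$$
\frac{dw}{d\tau}=X_l\big(w(\theta_l)+\tfrac12u_0''(\theta_l)\tau^2\big) \tag{A.5}
$$

produces the $l$th kick of Step 1. For $l>N$, the sign in $w(\theta_l)=-w_{l-N}$ is absorbed by reflecting the argument of $X_l$.

Let $S_\theta u=u(\cdot+\theta)$. For small $\delta>0$, consider the following equation on $\mathcal T$:

$$
\dot u=u'+\Phi(u(0)),\qquad \Phi(\alpha)=\delta^{1/2}\sum_{l=1}^{2N}S_{\theta_l}X_l\Big(\frac{\alpha-v_l}\delta\Big). \tag{A.6}
$$

The translates of $u_0$ form an embedded circle, and $\mathcal T_0$ is complementary to $u_0'$. So $u=S_\theta(u_0+\delta w)$ defines coordinates $(\theta,w)\in(\mathbb R/2\pi\mathbb Z)\times\mathcal T_0$ near this circle. Put

$$
B=\sum_lS_{\theta_l-\theta}X_l\Big(\frac{u_0(\theta)-v_l}\delta+w(\theta)\Big)\in\mathcal T,\qquad B_0=\frac{B(0)}{u_0'(0)+\delta w'(0)}.
$$

Equation (A.6) reads $(\dot\theta-1)(u_0'+\delta w')+\delta\dot w=\delta^{1/2}B$. Evaluation at zero gives $\dot\theta=1+\delta^{1/2}B_0$, and therefore

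$$
\frac{dw}{d\theta}=\delta^{-1/2}\,\frac{B-B_0(u_0'+\delta w')}{1+\delta^{1/2}B_0}. \tag{A.7}
$$

Restrict $w$ to a large ball whose interior contains all the successive solutions of (A.5) that start from the cube. The right-hand side of (A.7) and its $w$-derivative are $O(\delta^{-1/2})$. They vanish unless $u_0(\theta)$ is within $O(\delta)$ of some $v_l$. This confines $\theta$ to a fixed number of intervals, of two kinds.

Around a noncritical solution of $u_0(\theta)=v_l$, the interval has length $O(\delta)$. The map across it differs from the identity by $O(\delta^{1/2})$ in $C^1$.

Around $\theta_l$, the interval has length $O(\delta^{1/2})$, and only the $l$th term of $B$ is present. Substitute $\theta=\theta_l+\delta^{1/2}\tau$. Then $B$ tends to the right-hand side of (A.5), and $B_0\to0$ because $X_l$ takes values in $\mathcal T_0$. Both limits hold together with $w$-derivatives, uniformly for bounded $\tau$. So the map across this interval tends in $C^1$ to the $l$th kick.

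Composing these maps, we find that the return map of (A.6) on $\{u_0+\delta w:w\in[-1,1]^N\}$ tends in $C^1$ to the composition of Step 1. The return time $t(w)$ tends uniformly to $2\pi$. Fix a small $\delta$.

STEP 3. Let $M=N+2$. Choose $\lambda_1<\dots<\lambda_M$ so large that the functions $\exp[-\lambda_it(w)]$ are $C^1$ small. Let $\bar\lambda$ be their average, and put

$$
\gamma=\frac1{20\lambda_M},\qquad \mu_i=\gamma(\bar\lambda-\lambda_i).
$$

On the $(N+1)$-dimensional space of vectors $z\in\mathbb R^M$ with sum zero, define $(Az)_i=-\lambda_iz_i+M^{-1}\sum_j\lambda_jz_j$.

A linear map $A$ and a linear functional $C$ form an *observable pair* if no complex eigenvector of $A$ is annihilated by $C$. We use the following consequence of the observer canonical form (Kailath, 1980, Chapter 2). For two observable pairs $(A_1,C_1)$ and $(A_2,C_2)$ of the same dimension, there are an isomorphism $\mathcal J$ and a vector $v$ such that $C_2\mathcal J=C_1$ and $\mathcal JA_1\mathcal J^{-1}=A_2+vC_2$.

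Differentiation on $\mathcal T$ and evaluation at zero form an observable pair, since the eigenvectors are exponentials. So do $A$ and $z\mapsto\mu\cdot z$. Indeed, an eigenvector with $\mu\cdot z=0$ has $\sum_j\lambda_jz_j=0$. It is then an eigenvector of $\operatorname{diag}(\lambda_i)$ and has exactly one nonzero entry, which is incompatible with a zero sum. A linear change of variables therefore turns (A.6) into

$$
\dot z=Az+\phi(\mu\cdot z), \tag{A.8}
$$

where $\phi(\alpha)=v\alpha+\mathcal J\Phi(\alpha)$. The function $\phi$ has bounded derivatives, and its components sum to zero.

Now consider the larger system

$$
\dot z=Az+\phi(\alpha),\qquad \dot\alpha=b(\mu\cdot z-\alpha),\qquad \dot\zeta_{ij}=-\lambda_i\zeta_{ij}\quad(i\le M,\ 2\le j\le k). \tag{A.9}
$$

With $r=\alpha-\mu\cdot z$, we have $\dot r=-br-\mu\cdot\dot z$. As section take the product of the section of Step 2 with $\{|\zeta_{ij}|\le1\}$ and $\{|r|\le r_0\}$. Here $r_0$ is independent of $b$ and $k$, and small enough to preserve transversality.

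Let $b\to\infty$. The term $-br$ only reduces $|r|$. Gronwall's inequality therefore bounds $(z,r)$, and its derivatives with respect to initial data, on $[0,3\pi]$ uniformly in $b$. By variation of constants, $r$ and its derivatives with respect to initial data are $O(e^{-bt}+1/b)$. Differentiating the equation for $r$ in time gives likewise $\dot r=O(be^{-bt}+1/b)$. A second application of Gronwall's inequality shows that $z$ and its derivatives with respect to initial data converge to those of (A.8). So the flow converges in $C^1$, jointly in initial data and $t\in[\pi,3\pi]$. By the implicit function theorem, the return map tends in $C^1$ to the map that acts on $w$ as in Step 2, multiplies $\zeta_{ij}$ by $\exp[-\lambda_it(w)]$, and sends $r$ to zero. In the maximum norm this convergence is uniform in $k$.

Thus for all large $b$ and all $k$, system (A.9) has a return map of the required form, with $W=(H,Y,\zeta,r/r_0)$. Until the return, $\alpha$ stays in the interior of a compact interval $I$ that does not depend on $b$ or $k$.

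STEP 4. We use $M$ lotteries and offer $k$ copies of each, so that $n=kM$. Put $\kappa_n=\kappa(1/n)\in[\frac12,1)$ and

$$
m_i=\tfrac12+\mu_i,\qquad \ell_i=\frac{\gamma\lambda_i}{\kappa_n},\qquad \omega=\frac{\gamma}{n\kappa_n(1-1/n)^2}.
$$

Fix a smooth function $\Gamma$ with $\Gamma''>0$ and $\frac13<\Gamma'<\frac23$ on $I$. Let $\Gamma_i=\Gamma+M\omega\phi_i/\kappa_n$. As $k\to\infty$, we have $\omega\to0$. Fix $k$ so large that each $\Gamma_i$ satisfies the same inequalities as $\Gamma$, and that $b=\beta/\omega$ is large enough for Step 3.

For small $\sigma>0$, write $p_{ij}=1/n+\sigma y_{ij}/k$ and $a=\frac12+\sigma\alpha$. Suppose for the moment that

$$
L_i(\tfrac12+\sigma\alpha)=\ell_i+\sigma\Gamma_i(\alpha)\qquad(\alpha\in I). \tag{A.10}
$$

Since $\kappa'(x)=-(1-x)^{-2}$, the scores are

$$
U_{ij}=\tfrac12+\gamma\bar\lambda+\sigma\kappa_n\Gamma(\alpha)+\sigma M\omega[\phi_i(\alpha)-\lambda_iy_{ij}]+O(\sigma^2).
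$$

The first three terms are common to all strategies and cancel in (3). Put $z_i=k^{-1}\sum_jy_{ij}$ and $\zeta_{ij}=y_{ij}-y_{i1}$. Then $(z,\zeta,\alpha)$ are affine coordinates on the entire state space, and $m\cdot p=\frac12+\sigma\mu\cdot z$. In these coordinates, and in the time variable $\omega t$, system (3) is (A.9) plus a remainder. The remainder is $\sigma$ times a smooth function of $(\sigma,y,\Gamma_1(\alpha),\dots,\Gamma_M(\alpha))$.

To obtain finite lotteries, replace each $\Gamma_i$ in (A.10) by its piecewise linear interpolant on a fine grid. The interpolant is convex, has slopes in $(\frac13,\frac23)$, and approaches $\Gamma_i$ in Lipschitz norm as the grid is refined. Extend (A.10) linearly on both sides, and take the maximum with $0$ and $a-m_i$. We have

$$
0<\ell_i\le\tfrac1{10},\qquad 0<\ell_i+\mu_i\le\tfrac3{20}.
$$

Hence, for small $\sigma$, taking the maximum does not affect (A.10), and all kinks lie within $\frac9{20}+O(\sigma)$ of $\frac12$. So $L_i$ is the shortfall function of a finite lottery in $(0,1)$ with mean $m_i$.

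With a fine grid and small $\sigma$, the resulting vector field is as close to (A.9) as we wish in Lipschitz norm, on a compact neighborhood of the orbit segments between returns. Its return map is then close to that of (A.9) in Lipschitz norm. To see this, mollify the field. The mollified fields are $C^1$ close to (A.9), so by transversality their return maps are $C^1$ close to that of (A.9). These return maps converge uniformly as the mollification is removed, and the bounds on the supremum and the Lipschitz constant pass to the limit. Since $(f(Z),0)$ lies in the interior of the cube, the section is mapped into itself. □

PROOF OF COROLLARY 1. Take $d=2$, and regard $Z$ as a complex number with argument $\vartheta$. Let $f(Z)=\frac12e^{2i\vartheta}$ for $|Z|\ge\frac14$, cut off smoothly near zero. Apply Proposition 3 with small $\varepsilon$, and let $\Sigma_0=\{|Z|\ge\frac13\}$. Then $P(\Sigma_0)\subset\Sigma_0$. On $\Sigma_0$ we have $\vartheta\circ P=2\vartheta+\chi$ modulo $2\pi$, where the real function $\chi$ has supremum norm and Lipschitz constant $O(\varepsilon)$.

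The continuous map $\Theta=\vartheta+\sum_{j\ge0}2^{-j-1}\chi\circ P^j$ satisfies $\Theta\circ P=2\Theta$ modulo $2\pi$. It has degree one on the circle $\{|Z|=\frac12,W=0\}$, so it is onto. This proves the first assertion.

For the second, suppose that two points of $\Sigma_0$ have angular difference $h\in(0,1]$ and distance at most $2h$. For small $\varepsilon$, their images have angular difference $h'\ge\frac32h$ and distance at most $(1+2\varepsilon)h\le2h'$. The angular difference therefore grows geometrically until it exceeds 1. Every relative interior point has arbitrarily close partners of this kind, obtained by rotating $Z$. □

PROOF OF PROPOSITION 4. Let $m_1=m^*$ and $q=1-p_1$. Since payoffs lie in $[0,1]$, convexity gives $G_j\le(1-a)m_j$ and $L_1\le a(1-m_1)$. Also $G_1\ge m_1-a=(1-a)m_1-a(1-m_1)$. By (2),

$$
\frac{\dot p_1}{p_1}\ \ge\ qG_1-p_1L_1-\sum_{j\ne1}p_jG_j\ \ge\ (1-a)(m_1-m\cdot p)-a(1-m_1).
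$$

Substitute $m\cdot p=a+\dot a/\beta$. The right-hand side becomes $(1-a)^2-(1-m^*)-(1-a)\dot a/\beta$. Integration yields

$$
\int_0^T(1-a)^2\,dt\le(1-m^*)T+\log\frac1{p_1(0)}+\frac1{2\beta}.
$$

By the Cauchy–Schwarz inequality, the time average of $1-a$ has upper limit at most $\sqrt{1-m^*}$. The time averages of $a$ and $m\cdot p$ differ by at most $1/(\beta T)$. This proves the first inequality. The second is $\sqrt y-y\le\frac14$, with $y=1-m^*$.

For sharpness, take any $v\in(1-\sqrt{1-m^*},m^*)$, so that $v+v(1-v)>m^*$. Let $s_1$ pay $m^*$ for sure. Add $k$ copies of the lottery on $\{\eta,1-\eta\}$ with mean $v$. Consider the state in which $a=v$ and each copy has probability $1/k$. The score of $s_1$ is $m^*$. The common score $\nu$ of the copies tends to $v+v(1-v)$ as $k\to\infty$ and $\eta\to0$, so we can make $\nu>m^*$. The eigenvalues at this state are $m^*-\nu$, $-\beta$, and $k-1$ negative eigenvalues for the ratios among the copies. The state therefore attracts an open set of trajectories, along which the average payoff tends to $v$. □

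## REFERENCES

ANDRADE, G.P., R. FRONGILLO, AND G. PILIOURAS, "Learning in Matrix Games Can Be Arbitrarily Complex," arXiv:2103.03405, 2021.

BÖRGERS, T., AND R. SARIN, "Naive Reinforcement Learning with Endogenous Aspirations," *International Economic Review* 41 (2000), 921–50.

BUSH, R.R., AND F. MOSTELLER, *Stochastic Models for Learning* (New York: Wiley, 1955).

CROSS, J.G., "A Stochastic Learning Model of Economic Behavior," *Quarterly Journal of Economics* 87 (1973), 239–66.

ESPONDA, I., D. POUZO, AND Y. YAMAMOTO, "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory* 195 (2021), 105260.

FIEDLER, B., AND P. POLÁČIK, "Complicated Dynamics of Scalar Reaction Diffusion Equations with a Nonlocal Term," *Proceedings of the Royal Society of Edinburgh A* 115 (1990), 167–92.

HOFBAUER, J., AND K. SIGMUND, *Evolutionary Games and Population Dynamics* (Cambridge: Cambridge University Press, 1998).

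JEHIEL, P., AND A. SATPATHY, "Learning to Choose with Categories: Theory and an Application to Algorithmic Prominence," arXiv:2412.09321, 2024.

KAILATH, T., *Linear Systems* (Englewood Cliffs, NJ: Prentice-Hall, 1980).

KOZLOV, V., AND S. VAKULENKO, "On Chaos in Lotka–Volterra Systems: An Analytical Approach," *Nonlinearity* 26 (2013), 2299–314.

NITECKI, Z., "A Periodic Attractor Determined by One Function," *Journal of Differential Equations* 29 (1978), 214–34.

NYARKO, Y., "Learning in Mis-specified Models and the Possibility of Cycles," *Journal of Economic Theory* 55 (1991), 416–27.

OYARZUN, C., AND R. SARIN, "Learning and Risk Aversion," *Journal of Economic Theory* 148 (2013), 196–225.

SATO, Y., E. AKIYAMA, AND J.D. FARMER, "Chaos in Learning a Simple Two-Person Game," *Proceedings of the National Academy of Sciences* 99 (2002), 4748–51.

SATPATHY, A., "Coarse Learning in Markov Decision Problems," arXiv:2612.17088, 2026.

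SMALE, S., "On the Differential Equations of Species in Competition," *Journal of Mathematical Biology* 3 (1976), 5–7.

STELZER, F., AND S. YANCHUK, "Emulating Complex Networks with a Single Delay Differential Equation," arXiv:2012.12222, 2020.
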